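# When One Bit Generalizes Better: Near-Tight Worst-Case Overfitting Thresholds for Quantized Full-Batch Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing client updates saves communication in federated learning (FL), and experiments with FedSMU suggest that one-bit updates may also generalize better than finer ones. In this paper, we determine the worst-case effect of the quantizer on generalization. There are $m$ clients with $N$ samples each and a model in a $d$-dimensional ball. Clients upload quantized full-batch gradients with bounded coordinates, and the server uses only their average. For a fixed, sufficiently large number of rounds $T$ and step size $1/(10\sqrt T)$, overfitting begins, up to logarithmic factors, at

- $d\approx mN^2$ for the randomized sign,
- $d\approx mN+mN^{3/2}/s$ for stochastic rounding to $2s+1$ levels,
- $d\approx mN$ for full precision and for the deterministic sign.

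No unbiased coordinate-wise quantizer with the same range improves the first threshold. The upper bounds allow non-convex losses, heterogeneous data, partial participation, Lion momentum and weight decay. The lower bounds use a non-smooth convex loss, with full participation and no momentum or decay. In that setting, for a range of dimensions between the first two thresholds, one bit reaches excess risk $O(\varepsilon)$ on every convex problem in $\lceil\varepsilon^{-2}\rceil$ rounds. Multi-level rounding and full precision need $\Omega(\varepsilon^{-4})$ rounds for every fixed step size below an absolute constant.

## 1 Introduction

In FL, clients train a shared model by repeatedly reporting on their own data. Two features of this process affect how the model performs on new data.

- **Quantized communication.** Each coordinate of an update is rounded to a few levels, often at random.
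- **Data reuse.** The same local samples are used in every round, at models that already depend on them.

Optimization theory counts quantization as an error, and its guarantees improve with precision. The authors of FedSMU report the opposite trend in test accuracy. Their one-bit method outperforms full-precision baselines on several tasks, and adding bits does not help it (FedSMU, Appendix B.3). They suggest that the sign acts as a regularizer, and they list generalization guarantees for compression-based FL as an open problem (Section 5.2.6). This raises a basic question: can one bit provably generalize better than both several bits and full precision?

We show that it can, by a polynomial factor, provided that the sign is randomized. Our contributions, all for full-batch local gradients, are the following.

- We prove generalization bounds for one-bit and multi-level quantization on non-convex Lipschitz losses (Theorem 4.3). They remain informative when the dimension is polynomially larger than the total sample size.
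- We prove lower bounds on non-smooth convex losses that locate the overfitting thresholds, for fixed $T$ and up to logarithms (Theorem 4.4). Going from two levels to three lowers the threshold from $mN^2$ to $mN^{3/2}$.
- We show that, between these thresholds, the one-bit method without momentum or decay needs quadratically fewer rounds than its more precise counterparts (Corollary 4.5).

## 2 Related Works

**Compression-Efficient FL.** SignSGD (Bernstein et al., 2018) transmits signs, while QSGD (Alistarh et al., 2017) and TernGrad (Wen et al., 2017) round stochastically to several levels. Deterministic signs are biased under heterogeneity (Chen et al., 2020), and randomized signs remove this bias (Jin et al., 2020). FedSMU combines deterministic signs with the momentum and weight decay of Lion (Chen et al., 2023). More recently, Gu et al. (2026) argue that compression may harm generalization. Boudou et al. (2026) show that non-affine aggregation destroys the monotonicity of convex gradient fields.

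**Generalization-Enhanced FL.** Mutual information controls generalization (Russo & Zou, 2016; Xu & Raginsky, 2017), and Barnes et al. (2022) apply this principle to distributed learning. In our setting, merely counting bits certifies generalization only for $d\ll mN$. Random signs are known to do more, through stability (Banerjee et al., 2022) or privacy (Agarwal et al., 2018; Chen et al., 2022). In particular, our one-bit upper bound essentially follows from Blanc (2023) for one client, and from the privacy results when gradients stay away from the ends of the quantization range. We know of no earlier counterpart of the $N^{3/2}$ bound. Our proof borrows the use of part of the data as a reference (Feldman & Steinke, 2018; Negrea et al., 2019) and the cloning argument of Feldman et al. (2021).

**Overfitting in Convex Learning.** Exact gradient descent can overfit non-smooth convex losses unless it runs for $\Omega(\varepsilon^{-4})$ steps (Amir et al., 2021a;b). Schliserman et al. (2025) reduced the dimension needed for this to polynomial, and Livni (2024) to linear. The full-precision threshold is therefore known. Our construction uses their idea of encoding the sample in the iterate, together with a penalty of Feldman (2016), an instability related to Bassily et al. (2020), and reconstruction from noisy sums (Dinur & Nissim, 2003; Dwork & Yekhanin, 2008). The new requirement is that the construction survive quantization in the smallest possible dimension.

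## 3 Proposed Method

### 3.1 Notations and Preliminaries

We use the normalized inner product $\langle x,y\rangle=\frac1d\sum_jx_jy_j$, its norm $\|\cdot\|$, and gradients taken with respect to it. Thus sign vectors have norm one. Let $\mathcal X$ be the unit ball. Client $i$ holds samples $Z_i=(z_{i1},\dots,z_{iN})$ from a distribution $D_i$. Define

$$
\hat F_i(x)=\frac1N\sum_{l=1}^N\ell(x;z_{il}),\qquad \hat f=\frac1m\sum_{i=1}^m\hat F_i,\qquad f(x)=\frac1m\sum_{i=1}^m\mathbb E_{z\sim D_i}\ell(x;z).
$$

The generalization gap and the excess risk are

$$
\operatorname{gap}(x)=f(x)-\hat f(x),\qquad \operatorname{exc}(x)=f(x)-\min_{\mathcal X}f .
$$

Table 1: Summary of notations.

| Symbol | Meaning |
|---|---|
| $m,\ N$ | number of clients, samples per client |
| $T,\ \mathcal N_t$ | number of rounds, active clients in round $t$ |
| $\eta,\ \gamma,\ \beta_1,\beta_2$ | step size, weight decay, momentum parameters |
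| $\Lambda$ | $\ln(2mN)$ |
| $C,\ c$ | large and small positive absolute constants, which may change between lines |

### 3.2 Symbolizing Client Updates

For $u\in\mathbb R$, let $R(u)=\lfloor u+\omega\rfloor$ with $\omega$ uniform on $[0,1)$. We compare four quantizers of a number $a\in[-1,1]$:

- $Q_{\rm bit}(a)=\pm1$ with probabilities $(1\pm a)/2$;
- $Q_s(a)=R(sa)/s$ for an integer $s\ge1$, which has $2s+1$ levels;
- $Q_{\rm full}(a)=a$;
- $Q_{\rm sign}(a)=\operatorname{sign}(a)$, with $\operatorname{sign}(0)=0$.

The first three are unbiased. Quantization randomness is independent across coordinates, clients and rounds.

A short calculation suggests why the first two differ. One sample shifts a coordinate of its client's gradient by about $1/N$. If each client adds noise of variance $\sigma^2$, detecting this shift in the aggregate takes about $mN^2\sigma^2$ coordinates. Now suppose that the population gradient is zero, so the empirical gradient has coordinates of size $N^{-1/2}$. The randomized sign still has $\sigma^2\approx1$. For $Q_s$, zero is a level, and the variance falls to about $1/(s\sqrt N)$.

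The difficulty in the upper bound is to show that later, data-dependent gradients cannot exploit the levels more effectively than this.

### 3.3 Quantized FedSMU

Algorithm 1 is FedSMU with one full-batch local gradient, a general quantizer, and a projection $\Pi_{\mathcal X}$.

**Algorithm 1.** Initialize $x_1=0$ and client momenta $h^i=0$. For $t=1,\dots,T$:

1. Each client $i\in\mathcal N_t$ computes $g_t^i=\nabla\hat F_i(x_t)$ and $w_t^i=\beta_1h^i+(1-\beta_1)g_t^i$.
2. It uploads $Q(w_t^i)$ and sets $h^i\leftarrow\beta_2h^i+(1-\beta_2)g_t^i$.
3. The server sets
$$
x_{t+1}=\Pi_{\mathcal X}\Big[(1-\eta\gamma)x_t-\frac{\eta}{|\mathcal N_t|}\sum_{i\in\mathcal N_t}Q(w_t^i)\Big].
$$

The output is $\bar x=\frac1T\sum_{t=1}^Tx_t$. We take $\beta_1,\beta_2\in[0,1]$. The **plain setting** means full participation and $\beta_1=\gamma=0$.

## 4 Theoretical Results on Generalization

Our analysis rests on two assumptions. Neither restricts the heterogeneity of the $D_i$.

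**Assumption 4.1** (Independent Data). *We have $N\ge2$, and all samples are independent, with $z_{il}\sim D_i$. The nonempty sets $\mathcal N_t$ are independent of the samples and of the quantization randomness.*

**Assumption 4.2** (Bounded Gradients). *Each $\ell(\cdot;z)$ is 1-Lipschitz on $\mathbb R^d$, with $|\ell(0;z)|\le1$ and a fixed choice of (sub)gradient $\nabla\ell(x;z)\in[-1,1]^d$.*

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, for all hyperparameters, Algorithm 1 satisfies*

$$
\mathbb E|\operatorname{gap}(\bar x)|\le C\Lambda\sqrt{\frac{Td}{mN^2}}+\frac C{\sqrt{mN}}\qquad\text{for }Q_{\rm bit},\tag{1}
$$

$$
\mathbb E|\operatorname{gap}(\bar x)|\le C\Lambda^{5/4}\sqrt{\frac{sTd}{mN^{3/2}}}+\frac C{\sqrt{mN}}\qquad\text{for }Q_s,\tag{2}
$$

$$
\mathbb E|\operatorname{gap}(\bar x)|\le C\sqrt{\frac d{mN}}\qquad\text{for every }Q.\tag{3}
$$

*The bounds still hold if the server computes its iterates and its output in $\mathcal X$ by any other rule from the sums of the uploads.*

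*Proof.* See Appendix A. □

**Theorem 4.4.** *Consider the plain setting with $C\le T\le mN$, $\eta\le1/(10\sqrt T)$ and $d\ge CmNT$. Suppose that one of the following holds:*

*(a) $Q$ is any unbiased scalar quantizer with values in $[-1,1]$, and $d\ge C\Lambda mN^2/T$;*

*(b) $Q=Q_s$, and $d\ge C\Lambda mN^{3/2}/(sT)$;*

*(c) $Q=Q_{\rm full}$ or $Q=Q_{\rm sign}$.*

*Then there is a convex problem satisfying Assumptions 4.1 and 4.2, with the same distribution at every client, such that with probability at least $3/4$,*

$$
\operatorname{gap}(\bar x)\ge c\eta\sqrt T\qquad\text{and}\qquad\operatorname{exc}(\bar x)\ge c\eta\sqrt T .
$$

*One problem works for all the unbiased quantizers covered.*

*Proof.* See Appendix B. □

For $\eta=1/(10\sqrt T)$, the two theorems give Table 2.

Table 2: Overfitting thresholds in the plain setting, with logarithmic factors omitted.

| Quantizer | Expected gap vanishes on all problems if | Gap is constant on some problem if |
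|---|---|---|
| $Q_{\rm bit}$ | $d\ll mN+mN^2/T$ | $d\gg mNT+mN^2/T$ |
| $Q_s$ | $d\ll mN+mN^{3/2}/(sT)$ | $d\gg mNT+mN^{3/2}/(sT)$ |
| $Q_{\rm full},\ Q_{\rm sign}$ | $d\ll mN$ | $d\gg mNT$ |

Reducing the step size limits overfitting, but at a cost in rounds.

**Corollary 4.5.** *Consider convex problems under Assumptions 4.1 and 4.2 in the plain setting. Let $0<\varepsilon<1$ and*

$$
C\Lambda mN^{3/2}\le d\le\varepsilon^4mN^2/\Lambda^2 .
$$

*(i) With $T=\lceil\varepsilon^{-2}\rceil$ and $\eta=T^{-1/2}$, the quantizer $Q_{\rm bit}$ gives $\mathbb E\operatorname{exc}(\bar x)\le C\varepsilon$ on every problem.*

*(ii) For every $T\le\varepsilon^{-4}$ and $0<\eta\le c$, there is a problem on which $Q_{\rm full}$ and every $Q_s$ give $\mathbb E\operatorname{exc}(\bar x)\ge cT^{-1/4}$.*

*Proof.* See Appendix C. □

For smooth losses, the upper bounds extend to several local steps, with a weaker dependence on the number of clients.

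**Proposition 4.6.** *In addition to Assumptions 4.1 and 4.2, let every $\ell(\cdot;z)$ be $L$-smooth, and let $|\mathcal N_t|\le n$. Replace $g_t^i$ by the average gradient along $K$ full-batch local steps of size $\eta_{\rm loc}\le1/(KL)$. Then*

$$
\mathbb E|\operatorname{gap}(\bar x)|\le C\sqrt{\frac{\Lambda nTd\,\rho+1}{mN}} .
$$

*Here $\rho=s/\sqrt N$ for $Q_s$ with $s\le N$. For $Q_{\rm bit}$, we have $\rho=1/N$ provided that all gradient coordinates lie in $[-\frac12,\frac12]$.*

*Proof.* See Appendix D. □

*Remark 4.7.* Besides unbiasedness and the range, the proof of Theorem 4.4(b) uses only $\operatorname{Var}Q(a)\le|a|/s$ and $|Q(a)-a|\le1/s$. Both hold with $s=1$ for stochastic rounding to any grid in $[-1,1]$ that contains $0$ and $\pm1$. Non-uniform grids of this kind therefore cannot pass the $mN^{3/2}$ threshold either.

## 5 Limitation

Our results are worst-case statements, and we report no experiments. They compare quantizers within one algorithm. Other changes, such as adding noise or using fresh samples in each round, can also prevent overfitting.

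The hard loss is non-smooth and has exponentially many linear pieces. The lower bounds do not cover momentum, weight decay or several local steps, and a factor $T$ separates the linear terms in Table 2. The upper bounds do not cover error feedback, mini-batches or data-dependent quantization ranges.

Finally, the advantage we prove belongs to the randomized sign. It does not explain the experiments of FedSMU, whose sign is deterministic.

## 6 Conclusion

We have located the dimension at which quantized full-batch FL starts to overfit, for a fixed number of rounds and up to logarithms. Its exponent in the local sample size is $2$ for the randomized sign, $3/2$ for any fixed multi-level quantizer $Q_s$, and $1$ for full precision. In this setting, the coarsest unbiased quantizer has the best worst-case overfitting threshold.

## References

- Agarwal, Suresh, Yu, Kumar, McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS, 2018.
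- Alistarh, Grubic, Li, Tomioka, Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Amir, Koren, Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021a.
- Amir, Carmon, Koren, Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021b.
- Banerjee, Chen, Li, Zhou. Stability based generalization bounds for exponential family Langevin dynamics. ICML, 2022.
- Barnes, Dytso, Poor. Improved information-theoretic generalization bounds for distributed, federated, and iterative learning. Entropy, 2022.
- Bassily, Feldman, Guzmán, Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- Bernstein, Wang, Azizzadenesheli, Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.
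- Boudou, Le Bars, Gupta, Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- Chen, Chen, Sun, Wu, Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS, 2020.
- Chen, Özgür, Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. ICML, 2022.
- Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.
- Dinur, Nissim. Revealing information while preserving privacy. PODS, 2003.
- Dwork, Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.
- FedSMU: Communication-efficient and generalization-enhanced federated learning through symbolic model updates. Manuscript.
- Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- Feldman, McMillan, Talwar. Hiding among the clones. FOCS, 2021.
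- Feldman, Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.
- Gu, Jin, Zhang, Dai. Gradient compression may hurt generalization. arXiv:2602.11584, 2026.
- Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Jin, Huang, He, Dai, Wu. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.
- Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- Negrea, Haghifam, Dziugaite, Khisti, Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS, 2019.
- Russo, Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- Schliserman, Sherman, Koren. The dimension strikes back with gradients. ALT, 2025.
- Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. NeurIPS, 2017.
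- Xu, Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- Yang, Barron. An asymptotic property of model selection criteria. IEEE Trans. Inf. Theory, 1998.

## A Proof of Theorem 4.3

Write $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. For a vector $u$ indexed by the active clients, let $P_u$ be the law of $\sum_iR(u_i)$ with independent roundings.

Put $v_i=\operatorname{dist}(u_i,\mathbb Z)$. Call $i$ *low* if the fractional part of $u_i$ is at most $1/2$, and *high* otherwise. Let $r_i(u)$ count the indices $j$ of the same type as $i$ with $v_j\ge v_i$, including $i$ itself. Sorting each type by decreasing $v_i$ gives

$$
\sum_i\frac1{r_i(u)}\le2(1+\ln m).\tag{4}
$$

Lemma A.1, stated after the proof, shows that these $r_i(u)$ clients help to hide client $i$.

*Proof.* The process $\operatorname{gap}(x)$ has sub-Gaussian increments of scale $\|x-x'\|/\sqrt{mN}$, and $\mathcal X$ has covering numbers at most $(3/\epsilon)^d$. Dudley's inequality gives the standard uniform bound (3). We turn to (1) and (2), conditioning throughout on the participation sets.

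**Step 1: reduction to information.** List the coordinates of the summed uploads, round by round, as $Y=(Y_1,\dots,Y_{Td})$. Let $Z$ denote all the data. For fixed $x\in\mathcal X$ we have $|\ell(x;z)|\le2$, so for $\lambda>0$,

$$
\mathbb Ee^{\lambda|\operatorname{gap}(x)|}\le2e^{2\lambda^2/(mN)} .
$$

The output is a function of $Y$. The Donsker–Varadhan inequality, optimized over $\lambda$, yields

$$
\mathbb E|\operatorname{gap}(\bar x)|\le\sqrt{\frac{8(I(Z;Y)+\ln2)}{mN}} .\tag{5}
$$

Each $w_t^i$ is a combination of past full-batch gradients with nonnegative weights of total at most one. Hence, given $Z$ and $Y_{<k}$, a fixed affine rescaling of $Y_k$ has law $P_u$, where

$$
u_i=\frac1N\sum_{l=1}^N\psi_i(z_{il}).
$$

The function $\psi_i$ is determined by $Y_{<k}$. Its values lie in $[0,1]$ for $Q_{\rm bit}$ and in $[-s,s]$ for $Q_s$.

**Step 2: splitting each dataset.** Split each client's samples into halves of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. This gives $2m$ independent blocks $Z_B$. By independence and the chain rule,

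$$
I(Z;Y)\le\sum_BI(Z_B;Y\mid Z_{-B})=\sum_{k=1}^{Td}\sum_BI(Z_B;Y_k\mid Z_{-B},Y_{<k}).\tag{6}
$$

Fix $k$ and a block $B$ belonging to client $i$, and put $W=(Z_{-B},Y_{<k})$. The corresponding term vanishes if $i$ is inactive. Otherwise, let $\bar u_i$ be the mean of $\psi_i$ over the other half of that client's data. This is a function of $W$.

The algorithm ignores the order of a client's samples. Therefore, given the unordered datasets and $Y_{<k}$, the other half is a uniformly random subset of $Z_i$ of size at least $N/3$. Under this conditioning, $\psi_i$, $u$ and $r_i(u)$ are fixed. Thus $\bar u_i$ estimates $u_i$ by ordinary sampling without replacement, however strongly $\psi_i$ depends on the data.

**Step 3: passing to Hellinger distance.** Let $u'$ be any random vector, in the same range as $u$, that is independent of $Z_B$ given $W$. The laws $P_u$ and $P_{u'}$ are supported on a common set of $A\le2sm+1$ points, where we put $s=1$ for $Q_{\rm bit}$. Let $\tilde P$ be the mixture of $P_{u'}$ with the uniform law on this set, the latter having weight $1/(mN)$.

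We use the inequality $\mathrm{KL}(P\|\tilde P)\le(2+\ln V)H^2(P,\tilde P)$, valid when $P\le V\tilde P$ (Yang & Barron, 1998). Here $V=AmN$ and $H^2(P_{u'},\tilde P)\le2/(mN)$. For $s\le N$, this gives

$$
I(Z_B;Y_k\mid W)\le\mathbb E\,\mathrm{KL}(P_u\|\tilde P)\le C\Lambda\Big(\mathbb EH^2(P_u,P_{u'})+\frac1{mN}\Big).\tag{7}
$$

**Step 4: one bit.** Obtain $u'$ from $u$ by replacing $u_i$ with $\bar u_i$. It is a function of $W$. Since $\psi_i\in[0,1]$, its empirical variance is at most $u_i(1-u_i)\le v_i$. By Step 2, the conditional mean of $(\bar u_i-u_i)^2$ is at most $3v_i/N$.

If $v_i=0$, then $u'=u$. Otherwise Lemma A.1(a) applies. Hence

$$
\mathbb EH^2(P_u,P_{u'})\le\frac{12}N\,\mathbb E\frac1{r_i(u)} .
$$

Combining this with (4), (6) and (7) gives $I(Z;Y)\le C\Lambda^2Td/N$. Now (5) proves (1).

**Step 5: several levels.** Put $\delta=2s\sqrt{6\ln(4mN)/N}$. If $\delta>1/4$, then (2) follows from (3). Assume therefore that $\delta\le1/4$.

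Draw $Z_B'$ from the conditional law of $Z_B$ given $W$, independently of $Z_B$ given $W$. Define $u'$ using $Z_B'$ in place of $Z_B$. Then $(u,W)$ and $(u',W)$ have the same law, and $u,u'$ differ only in coordinate $i$.

By Step 2 and Hoeffding's (1963) inequality for sampling without replacement,

$$
\Pr(|u_i-\bar u_i|>\delta/2)\le2\exp\Big(-\frac{N\delta^2}{24s^2}\Big)=\frac1{2mN}.
$$

The same bound holds for $u_i'$, with the same $\bar u_i$. Thus $|u_i-u_i'|\le\delta$ except with probability $1/(mN)$. Lemma A.1(b) and the equality of laws give

$$
\mathbb EH^2(P_u,P_{u'})\le16\delta\,\mathbb E\frac1{r_i(u)}+\frac2{mN}.
$$

By (4), (6) and (7), $I(Z;Y)\le C\Lambda^{5/2}sTd/\sqrt N$. Now (5) proves (2). □

**Lemma A.1.** *Let $u,u'$ differ only in coordinate $i$, and put $\Delta=u_i'-u_i$.*

*(a) If $v_i>0$ and $u_i'\in[\lfloor u_i\rfloor,\lfloor u_i\rfloor+1]$, then $H^2(P_u,P_{u'})\le4\Delta^2/(r_i(u)v_i)$.*

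*(b) If $|\Delta|\le1/4$, then $H^2(P_u,P_{u'})\le8|\Delta|\,(1/r_i(u)+1/r_i(u'))$.*

*Proof.* (a) We treat the case where $i$ is low; the other case follows by negating all variables. Write $v=v_i$ and $r=r_i(u)$.

Each of the other $r-1$ counted clients contributes an integer plus a $\mathrm{Ber}(v_j)$ variable, with $v\le v_j\le1/2$. This Bernoulli law is the equal mixture of $\mathrm{Ber}(v)$ and $\mathrm{Ber}(2v_j-v)$. Condition on which of these clients use the first component, and let $J-1$ be their number. Condition also on the roundings of all clients other than these $J-1$ and $i$.

Up to a common shift, the two laws are now $\mathrm{Bin}(J,v)$ and the law of $\mathrm{Bin}(J-1,v)+\mathrm{Ber}(v+\Delta)$. Their likelihood ratio at $y$ is

$$
1+\frac{\Delta(y-Jv)}{Jv(1-v)} .
$$

Their $\chi^2$ divergence is therefore $\Delta^2/(Jv(1-v))\le2\Delta^2/(Jv)$. Since $J-1\sim\mathrm{Bin}(r-1,1/2)$, we have $\mathbb E[1/J]\le2/r$. The claim follows from $H^2\le\chi^2$ and the joint convexity of $H^2$.

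(b) Assume $\Delta\ne0$. Suppose first that no integer lies strictly between $u_i$ and $u_i'$. By symmetry, let $v_i\ge v_i'$. If the two points lie in the same half of their unit interval, then $|\Delta|=v_i-v_i'$. Otherwise $v_i\ge1/4$. In both cases $v_i\ge|\Delta|$, and (a) gives $H^2\le4|\Delta|/r_i(u)$.

If an integer lies strictly between them, then $v_i+v_i'=|\Delta|$. Compare each vector with the one whose $i$-th coordinate is that integer. By (a) and the triangle inequality, $H^2\le8v_i/r_i(u)+8v_i'/r_i(u')$. □

## B Proof of Theorem 4.4

*Proof.* Put $M=mN$ and $\tau=\lfloor T/2\rfloor$. Every client samples uniformly from $\{1,\dots,2M\}$. Let $\hat S$ be the set of sampled points, so $|\hat S|\le M$.

The loss uses two disjoint blocks of coordinates, $A$ and $B$. During the first $\tau$ rounds, block $A$ accumulates a noisy record of $\hat S$. Afterwards, block $B$ moves in a direction that is penalized only by points outside $\hat S$. All gradients on $B$ along the trajectory are sign vectors, which every quantizer in the theorem transmits exactly.

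**Step 1: the vectors on $B$.** In this step, $(\cdot,\cdot)$ denotes the inner product divided by the length of the vectors.

Choose a power of four $D+1\in[2T,8T)$. A tensor power $q$ of $(1,1,1,-1)$ has ordinary inner product $\pm\sqrt{D+1}$ with each row of the Sylvester–Hadamard matrix of order $D+1$. After possibly negating $q$, at least $T$ rows give the negative value. Keep $T$ of them. Delete their first coordinate, which equals one, and the first coordinate of $q$. We obtain $b_1,\dots,b_T,q\in\{\pm1\}^D$ with

$$
(b_k,b_l)=-\frac1D\quad(k\ne l),\qquad(q,b_k)=-\zeta,\qquad\zeta\ge\frac{\sqrt{D+1}-1}{D}\ge\frac1{4\sqrt T}.
$$

Next, choose sign vectors $e_*$ and $e_S$, for $S\subseteq\{1,\dots,2M\}$, of a common length $O(M)$, such that

$$
(e_*,e_S)=0,\qquad\tfrac1{64}\le(e_S,e_{S'})\le\tfrac1{16}\quad(S\ne S').
$$

Independent signs of mean $32^{-1/2}$ satisfy the second condition with positive probability, by Hoeffding's inequality and a union bound. To obtain the first, repeat each vector twice and let $e_*$ be $+1$ on the first copy and $-1$ on the second.

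Since $d\ge CMT$, we can fill a block $B$ of size $\lambda d$, with $\lambda\in[\frac14,\frac12]$, by repeating the tensor products

$$
p_{*,k}=e_*\otimes b_k,\qquad p_{S,k}=e_S\otimes b_k,\qquad q_S=e_S\otimes q .
$$

These vectors vanish outside $B$, and $\langle e\otimes b,e'\otimes b'\rangle=\lambda(e,e')(b,b')$.

**Step 2: the vectors on $A$.** For unbiased $Q$, let $|A|\in[d/4,d/2]$ be a power of two. Let $a_1,\dots,a_{2M}$ be distinct Hadamard rows on $A$, and put $\theta_0=0$.

For $Q_{\rm sign}$, let $|A|=2M$. Let $a_z$ be the $z$-th coordinate vector of $A$, and put $\theta_0=\eta\tau(1-1/m)/d$.

In both cases, let $\bar a$ be the mean of the $a_z$, and define

$$
G_S(x)=\sum_{z\in S}(\theta_0-\langle a_z,x\rangle).
$$

**Step 3: the loss.** Define $\kappa$ by $(T+1)\kappa=\lambda\eta/(256D)$. Choose $\kappa'>0$ so small that, for all $S$, we have $\kappa'|G_S|\le\kappa/4$ on $\mathcal X$ and the coordinates of $\kappa'\nabla G_S$ are at most $1/T$ in absolute value. Let $\Phi(x)$ be the maximum of $0$ and the following affine pieces:

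$$
\begin{aligned}
(*,k):&\quad\langle p_{*,k},x\rangle+(T+1-k)\kappa, &&1\le k\le\tau,\\
(S,k):&\quad\langle p_{S,k},x\rangle+(T+1-k)\kappa+\kappa'G_S(x), &&\tau<k\le T .
\end{aligned}
$$

With $\theta=\lambda\eta\zeta T/16$, set

$$
\ell(x;z)=\tfrac14\langle a_z-\bar a,x\rangle+\max\Big\{\Phi(x),\ \max_{S\not\ni z}\langle q_S,x\rangle-\theta\Big\}.\tag{8}
$$

This loss is convex and satisfies Assumption 4.2. Let $\bar g_i$ be the mean of $(a_z-\bar a)/4$ over client $i$'s samples, and let $\bar g$ be the mean of the $\bar g_i$.

**Step 4: an ideal trajectory.** Define an auxiliary run without projection, driven by the same quantization randomness. In round $t$, it replaces the maximum in (8) by piece $(*,t)$ if $t\le\tau$, and by piece $(\hat S,t)$ otherwise. We claim that, with probability at least $3/4$, this run has three properties:

- (E1) $\|\bar g\|\le M^{-1/2}$;
- (E2) $\|x_t\|\le7\eta\sqrt T$ for all $t\le T+1$;
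- (E3) $\hat S$ is the unique maximizer of $G_S(x_{\tau+1})$.

Since $\mathbb E\|\bar g\|^2\le1/(16M)$, (E1) fails with probability at most $1/16$.

For (E2), the steps on $B$ have pairwise nonpositive inner products, so they contribute at most $\eta\sqrt T$. Let $Q$ be unbiased. On (E1), the drift outside $B$ is at most $\eta T(\|\bar g\|+1/T)\le2\eta\sqrt T$. The quantization noise is a martingale with second moment at most $\eta^2T$. By Doob's inequality, its norm ever exceeds $4\eta\sqrt T$ with probability at most $1/16$. For $Q_{\rm sign}$, only the coordinates of $A$ move outside $B$, and they contribute at most $\eta T\sqrt{2M/d}\le\eta\sqrt T$.

For (E3), it suffices that $\theta_0-\langle a_z,x_{\tau+1}\rangle$ be positive on $\hat S$ and negative elsewhere. For $Q_{\rm sign}$, coordinate $z$ of $x_{\tau+1}$ equals $\eta\tau$ if $z\notin\hat S$ and is at most $\eta\tau(1-2/m)$ otherwise. So (E3) always holds in that case.

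For unbiased $Q$, let $n_z$ be the multiplicity of $z$ in the pooled sample, and put $\nu=\tau|A|\ge Td/12$. Orthogonality gives

$$
\langle a_z,x_{\tau+1}\rangle=-\frac\eta{md}\Big[\frac{\nu(2n_z-1)}{8N}+\Xi_z\Big].
$$

Here $\Xi_z$ is a signed sum of the $m\nu$ quantization errors on $A$, which are independent and centered given the data. We need $|\Xi_z|<\nu/(8N)$ for all $z$.

- For $Q_{\rm full}$, we have $\Xi_z=0$.
- In case (a), Hoeffding's inequality bounds each failure probability by $2\exp(-\nu/(128mN^2))$.
- In case (b), we have $\operatorname{Var}Q_s(a)\le|a|/s$, and each coordinate of $\bar g_i$ has expected absolute value at most $1/(4\sqrt N)$. With probability at least $15/16$, the conditional variance of $\Xi_z$, which is the same for all $z$, is therefore at most $4m\nu/(s\sqrt N)$. Each error has size at most $1/s$. Bernstein's inequality then bounds each failure probability by $2\exp(-\nu s/(768mN^{3/2}))$.

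By the assumed bounds on $d$, a union bound over the $2M$ points costs at most $1/16$. The total failure probability is at most $4/16$, as claimed.

**Step 5: the algorithm follows the ideal trajectory.** Assume (E1)–(E3). The projection is inactive because $7\eta\sqrt T<1$. Fix $t\le T$, and put $j_*=\min(t-1,\tau)$ and $j=\max(t-1-\tau,0)$.

Call a piece with index $k$ *used* if $k<t$. On the ideal trajectory, the values $\langle p,x_t\rangle$ are as follows.

| Piece | Unused | Used |
|---|---|---|
| $(*,k)$ | $\lambda\eta j_*/D$ | at most $-\lambda\eta/2$ |
| $(S,k)$ | $(e_S,e_{\hat S})\,\lambda\eta j/D$ | at most $-\lambda\eta/128$ |

The remaining terms of each piece add up to a number in $[3\kappa/4,\ \lambda\eta/(256D)]$. Thus used pieces are negative and unused pieces are positive. We now identify the largest piece.

- If $t\le\tau$, then $j=0$, and the offsets make $(*,t)$ the unique maximizer.
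- If $t=\tau+1$, then $j=0$ and all pieces $(*,k)$ are used. The offsets select $k=t$, and (E3) selects $S=\hat S$.
- If $t>\tau+1$, then $j\ge1$. The bound $(e_S,e_{\hat S})\le1/16$ for $S\ne\hat S$ selects $S=\hat S$, and the offsets select $k=t$.

Finally, let $z$ be a training point. Every $S\not\ni z$ differs from $\hat S$, so

$$
\langle q_S,x_t\rangle=\lambda\eta\zeta j\,(e_S,e_{\hat S})<\theta .
$$

The inner maximum in (8) is therefore negative at all training points. By induction, the true gradients are exactly those of the ideal run.

**Step 6: the gap and the excess risk.** The average of $j$ over $t\le T$ is at least $(T-2)/8\ge T/10$. For $z\notin\hat S$, the choice $S=\hat S$ shows that the maximum in (8) at $\bar x$ is at least

$$
\lambda\eta\zeta T\Big(\frac1{10}-\frac1{16}\Big)\ge c\eta\sqrt T .
$$

Such points carry at least half of the distribution. The maximum is nonnegative at all other points, and the linear term has population mean zero. Hence $f(\bar x)\ge c\eta\sqrt T$.

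At training points, convexity bounds the maximum at $\bar x$ by $\max_t\Phi(x_t)\le\lambda\eta$. Also $|\langle\bar g,\bar x\rangle|\le7\eta\sqrt{T/M}\le7\eta$. Thus $\hat f(\bar x)\le8\eta$. Moreover, $f(0)\le\eta$. Both conclusions follow for $T\ge C$. □

## C Proof of Corollary 4.5

*Proof.* (i) The averaged upload has norm at most one, and its conditional mean is a subgradient of $\hat f$ at $x_t$. Let $x^*$ minimize $f$ on $\mathcal X$. Expanding $\|x_{t+1}-x^*\|^2$ and telescoping gives

$$
\mathbb E[\hat f(\bar x)-\hat f(x^*)]\le\frac1{2\eta T}+\frac\eta2 .
$$

Since $\mathbb E\hat f(x^*)=f(x^*)$, adding (1) proves the claim. We use here that the range of $d$ forces $\sqrt N\ge\varepsilon^{-4}$.

(ii) We have $N\ge T^2$, and hence $d\ge CmNT$. There are three cases.

*Case 1: $\eta\le T^{-3/4}$ or $T<C$.* Take $\ell(x;z)=g\langle\mathbf 1,x\rangle$ with $g=\min\{1,1/(4\eta T)\}$. Its minimum on $\mathcal X$ is $-g$. The noise in direction $\mathbf 1$ has variance at most $1/d$, and projection only shrinks the iterate. Hence

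$$
\mathbb E|\langle\mathbf 1,x_t\rangle|\le\eta T(g+d^{-1/2})\le\tfrac12 .
$$

The expected excess risk is at least $g/2\ge cT^{-1/4}$.

*Case 2: $T\ge C$ and $T^{-3/4}<\eta\le1/(10\sqrt T)$.* Theorem 4.4 gives expected excess risk at least $c\eta\sqrt T\ge cT^{-1/4}$.

*Case 3: $\eta>1/(10\sqrt T)$.* Build the loss (8) with $T_0=\lfloor1/(100\eta^2)\rfloor<T$ in place of $T$. Since $\eta\le c$, we have $T_0\ge C$.

After round $T_0$, all pieces are used and negative, and the penalty remains negative at training points. As long as the projection is inactive, only the linear term of (8) has a nonzero gradient. Since $Q(0)=0$, only block $A$ keeps moving.

Extend the ideal run accordingly. Its further drift is at most $\eta T/\sqrt M\le\eta$. Its further noise has second moment at most $\eta^2T/\sqrt N\le\eta^2$, so its norm stays below $4\eta$ with probability at least $15/16$. Then $\|x_t\|\le0.7+5\eta<1$ throughout, and the algorithm follows this run.

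The average of $j$ remains at least $T_0/10$. Step 6 of Appendix B now gives $\operatorname{exc}(\bar x)\ge c\eta\sqrt{T_0}\ge c$ with probability at least $1/2$. □

## D Proof of Proposition 4.6

*Proof.* Inequalities (5)–(7) still apply, and the algorithm is still invariant under permutations of each client's data. Fix a block $B$ of client $i$. Let $\hat F_i'$ be the empirical loss on the other half of that client's data. Run the client's local computations with $\hat F_i'$, starting from the true global iterates.

In one round, let $y_k$ and $y_k'$ be the true and the modified local iterates. The point $y_k$ depends only on the unordered data and the earlier sums. Sampling without replacement therefore gives

$$
\mathbb E\|\nabla\hat F_i(y_k)-\nabla\hat F_i'(y_k)\|^2\le3/N .
$$

Put $E_k=(\mathbb E\|\nabla\hat F_i(y_k)-\nabla\hat F_i'(y_k')\|^2)^{1/2}$. Smoothness yields

$$
E_k\le\sqrt{3/N}+\eta_{\rm loc}L\sum_{l<k}E_l ,
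$$

so $E_k\le e\sqrt{3/N}$ for $k<K$. Averaging and momentum use nonnegative weights of total at most one. By Minkowski's inequality, the true and modified vectors before quantization satisfy $\mathbb E\|w-w'\|^2\le C/N$.

Use $w'$ to define $u'$ in (7). For $Q_{\rm bit}$ we have $v_i\ge1/4$, so Lemma A.1(a) gives $H^2\le4(w_j-w_j')^2$ in coordinate $j$. For $Q_s$, coupling the roundings through the same uniform variable gives $H^2\le2s|w_j-w_j'|$.

In both cases, the expected sum over the $d$ coordinates is at most $Cd\rho$. There are at most $2n$ active blocks in each of the $T$ rounds. Hence $I(Z;Y)\le C\Lambda nTd\rho$, and (5) completes the proof. □
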